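# Counting Almost Linearly Many Overlapping Gaussian Clusters with the Quasi-Bernoulli Stick-Breaking Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large data sets often contain many clusters, but consistency theory for Bayesian mixtures mostly treats their number $k$ as fixed. We study the quasi-Bernoulli mixture of Zeng, Miller and Duan when $k$ grows almost as fast as the sample size $n$. The data come from a Gaussian location mixture in fixed dimension, with known covariance, weights of comparable size, and centers separated by an arbitrarily small constant. Under a local regularity condition on the base measure, the posterior recovers $k$ exactly whenever $k\le n/\log^\kappa n$, where $\kappa$ depends only on the dimension. When the clusters evenly fill the support of the base measure and $k=o(n/\log n)$, we find the exact threshold: with fixed hyper-parameters, consistency holds if and only if $k=o(n/\log^3 n)$. In that setting, shrinking one hyper-parameter gives consistency for all $k=o(n/\log n)$, and no method succeeds uniformly once $k\ge 6n/\log n$. In contrast, the mixture of finite mixtures with uniform Dirichlet weights and the same geometric prior already misses the number of components when $k/n^{1/3}\to\infty$.

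## 1 Introduction

Model-based clustering explains observations $y=(y_1,\dots,y_n)$ by a mixture such as

$$y_i\overset{iid}{\sim}\sum_{l} w_l\,\mathrm N(\theta_l,I_d),\qquad \theta_l\overset{iid}{\sim}\mathcal G. \tag{1}$$

A prior on the weights leads to a posterior for the number of clusters $T$, the number of components that receive data. A basic question is whether this posterior finds the true number $k$.

For fixed $k$ much is known. Dirichlet and Pitman–Yor process mixtures with fixed parameters are inconsistent (Miller and Harrison, 2014); Ascolani (2026) quantifies the excess for the former. A hyper-prior restores consistency for certain kernels (Ascolani et al., 2023). The mixture of finite mixtures (MFM) of Miller and Harrison (2018) is consistent (Nobile, 1994; Guha et al., 2021; Miller, 2023). Zeng et al. (2023) introduced the quasi-Bernoulli stick-breaking process and proved consistency at prior-almost every finite mixture. In their simulations it behaves almost identically to the MFM.

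However, a main reason for using stick-breaking priors is that larger samples contain more clusters. In record linkage, for example, the count can be nearly proportional to $n$ (Johndrow et al., 2018). The closest consistency result that we know for overlapping components is due to Ohn and Lin (2023). It allows up to order $\log n/\log\log n$ univariate components in a bounded interval, under a prior that depends on $n$. Regev and Vijayaraghavan (2017) and Qiao et al. (2022) learn many low-dimensional Gaussians from polynomially many samples, using special algorithms rather than a posterior.

In this article we show that the quasi-Bernoulli posterior, with its hyper-parameters unchanged, counts up to $n/\log^\kappa n$ Gaussian clusters exactly. We assume comparable weights, a fixed minimal distance between centers, and a base measure that is regular near them. The distance may be far below one standard deviation, so individual observations cannot be classified reliably. When the clusters also fill the support of $\mathcal G$ evenly, we obtain the following picture. The first three rows assume $k=o(n/\log n)$.

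| Method | Exact recovery of $k$ |
|---|---|
| MFM with geometric prior and uniform Dirichlet weights | fails if $k/n^{1/3}\to\infty$ |
| Quasi-Bernoulli, fixed hyper-parameters | holds if and only if $k=o(n/\log^3n)$ |
| Quasi-Bernoulli, $\tilde p=1/n$ and $\epsilon=0$ | holds |
| Any estimator | fails in the worst case if $k\ge 6n/\log n$ |

The usual tools do not reach this regime. Doob's theorem needs a fixed truth. Global testing and prior-mass bounds lose a factor exponential in $k$, which hides the effect of one component. We instead repair a wrong configuration only where it is wrong, in the spirit of Peierls (1936). This locates all clusters simultaneously. We then compare the fits with and without extra components along a least favorable direction, as in semiparametric theory (Castillo, 2012). The error of this comparison is proportional to the number of extra components rather than to $k$.

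## 2 Quasi-Bernoulli Mixtures with Many Clusters

This section describes the model and states the results. All proofs are in the appendix.

### 2.1 Prior Construction and Assumptions

The quasi-Bernoulli process has parameters $\alpha>0$, $\tilde p\in(0,1)$ and $\epsilon\in[0,1)$. With all $b_l$ and $\beta_l$ independent, it sets

$$w_l=v_l\prod_{l'<l}(1-v_{l'}),\quad 1-v_l=b_l\beta_l,\quad b_l\sim\tilde p\,\delta_1+(1-\tilde p)\delta_\epsilon,\quad \beta_l\sim\mathrm{Beta}(\alpha,1). \tag{2}$$

For $\epsilon=0$, the number $K$ of positive weights is geometric.

Call $\epsilon=\epsilon(n)\ge0$ *admissible* if $\epsilon=o(n^{-1-\lceil\alpha\rceil})$. Zeng et al. (2023, proof of Theorem 4) show that, for fixed $\alpha,\tilde p$ and admissible $\epsilon$, the ratio of the prior probabilities of a partition under $\epsilon$ and under $0$ tends to one uniformly over partitions of $\{1,\dots,n\}$. The same then holds for posterior probabilities, whatever the data and base measure. It therefore suffices to treat $\epsilon=0$.

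The data are independent draws from $\sum_{j\le k}w_j^0\,\mathrm N(x_j,I_d)$, and we write $m=n/k$. The true mixture and $\mathcal G$ may change with $n$. The dimension $d$ and the constants $\delta\in(0,1]$ and $B\ge1$ are fixed.

- **(A1)** $|x_j-x_{j'}|\ge\delta$ for $j\ne j'$.
- **(A2)** $1/(Bk)\le w_j^0\le B/k$ for all $j$.
- **(A3)** On each ball $\{|\theta-x_j|<\delta/2\}$, the measure $\mathcal G$ has a density $g$ with $g\ge n^{-B}$ and $|\nabla\log g|\le B$.

For instance, a fixed multivariate Cauchy base measure satisfies (A3) whenever $\max_j|x_j|$ grows at most polynomially. For the exact thresholds we add:

- **(A4)** $\mathcal G$ is supported within distance $B$ of $\{x_1,\dots,x_k\}$ and gives mass at most $B/k$ to every unit ball.

An example is a uniform distribution on a large cube throughout which the centers are spread.

### 2.2 A Representation by Exponential Clocks

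Put $a=\tilde p\alpha$, and let $\phi$ be the standard Gaussian density. For a finite measure $\mu=\sum_{l\le K}\lambda_l\delta_{\theta_l}$ with total mass $\mu(1)$, define

$$f_\mu=\phi*\mu,\qquad H(\mu)=\sum_{i=1}^n\log f_\mu(y_i)-\mu(1).$$

Give the atoms independent exponential clocks with rates $\lambda_l$. Let $\psi(\mu)=\mathbb E\,\lambda_{\rm last}^\alpha$, where "last" is the atom whose clock rings last.

**Lemma 1.** *Let $\epsilon=0$ and $\lambda_l=Uw_l$, where $U\sim\mathrm{Gamma}(n+\alpha,1)$ is independent of everything else.*

*(a) The posterior of $\mu$ is proportional to*

$$e^{H(\mu)}\psi(\mu)\Lambda(d\mu),\qquad \Lambda(d\mu)=\frac1{K!}\prod_{l\le K}a\,\frac{d\lambda_l}{\lambda_l}\,\mathcal G(d\theta_l). \tag{3}$$

*(b) Condition on a partition of the data whose smallest block has size $n_{\min}$. Then $K=T$ with probability at least $(1-\tilde p)\exp\{-a(1+\log n)/n_{\min}\}$. Moreover, all $\lambda_l$ lie in $[n^{-4},2n]$ with probability tending to one, uniformly over partitions and over $\tilde p$ bounded away from one.*

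This form suggests where the threshold lies. Informally, add to the $k$ true components one with $sm$ expected observations. It has about $k$ places to hide, so the likelihood cannot exclude it until $ms^2$ is of order $\log k$. The last true clock rings near time $(\log k)/m$, and the new clock rings earlier with probability of order $s\log k$. Otherwise it is last, and $\psi$ drops by a factor $s^\alpha$. At $s=\sqrt{(\log k)/m}$, the resulting odds vanish when $m/\log^3k\to\infty$.

### 2.3 Consistent Estimation of the Number of Clusters

We write $\Pi(\cdot\mid y)$ for the posterior. Its limits are in probability under the true mixture.

**Theorem 1 (Consistency with almost linearly many clusters).** *There is $\kappa=\kappa(d)$ with the following property. Assume (A1)–(A3) and $k\le n/\log^\kappa n$. For all fixed $\alpha,\tilde p$ and every admissible $\epsilon$,*

$$\Pi(T=k\mid y)\to1 .$$

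*If $\epsilon=0$, then with posterior probability tending to one, $K=k$ and, after relabelling,*

$$\max_{j\le k}\big(|\theta_j-x_j|+|w_j/w_j^0-1|\big)\le (k/n)^{1/2}\log^{\kappa/4}n .$$

The sequence of true mixtures is arbitrary, so the convergence is uniform over the class. In particular, one fixed prior, with $\epsilon=0$ and a Cauchy base measure, works for all such mixtures whose centers are polynomially bounded.

**Theorem 2 (Exact threshold).** *Assume (A1)–(A4) and $k=o(n/\log n)$.*

*(a) For fixed $\alpha,\tilde p$ and admissible $\epsilon$, we have $\Pi(T=k\mid y)\to1$ if and only if $k=o(n/\log^3n)$.*

*(b) For fixed $\alpha$, $\tilde p=1/n$ and $\epsilon=0$, we have $\Pi(T=k\mid y)\to1$.*

*In the consistent cases with $\epsilon=0$, also $\Pi(K=k\mid y)\to1$.*

The order $n/\log n$ in part (b) is the limit for every method.

**Lemma 2.** *Let $6n/\log n\le k\le n$. Let $P_0$ be the equally weighted mixture with centers $(j,0,\dots,0)$, $j\le k$, and let $P_j$ be the equally weighted mixture without the $j$th center. For any estimator of the number of components, the largest error probability over $P_0,\dots,P_k$ is at least $1/2-o(1)$.*

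### 2.4 Comparison with the Mixture of Finite Mixtures

The MFM in the simulations of Zeng et al. (2023) has prior probabilities $(1-\tilde p)\tilde p^{K-1}$ for $K$, and $\mathrm{Dirichlet}(1,\dots,1)$ weights. It differs from (2) with $\epsilon=0$ only in the law of the weights given $K$. This changes the prior odds of the extra component above from order $s\log k$ to order $sk$.

**Theorem 3.** *Assume (A1)–(A4), $k=o(n/\log n)$ and $k/n^{1/3}\to\infty$. Under this MFM with fixed $\tilde p$, we have $\Pi(K=k\mid y)\to0$. If also $k=O(n^{1/2})$, then $\Pi(T=k\mid y)\to0$.*

Thus with $k\asymp n^{1/2}$, on the same data and with the same base measure, the quasi-Bernoulli posterior probability of the true number of clusters tends to one and that of the MFM tends to zero.

## 3 Discussion

The quasi-Bernoulli process was proposed as a convenient way to match the consistency of the MFM. With many clusters it has a statistical advantage over the MFM with the same prior on $K$. The reason is that a small component is cheap only near the end of the stick, whereas symmetric Dirichlet weights offer it $k$ equally good positions. Theorem 3 concerns the geometric prior, and a faster decaying prior on $K$ may compensate for this effect.

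Our results require a correctly specified Gaussian kernel with known covariance, fixed dimension and comparable weights. They do not replace the fixed-$k$ theorem of Zeng et al. (2023), which allows general kernels. The constants deteriorate as $\delta\to0$, and we have not optimized $\kappa$. We do not know whether $k=o(n/\log^3n)$ suffices without (A4). The results are asymptotic statements about the exact posterior, and we make no claim about samplers.

## Appendix: Proofs

**Proof of Lemma 1.** The gamma augmentation is similar to that of James et al. (2009).

(a) The prior density of $(K,w_1,\dots,w_{K-1})$ is $(1-\tilde p)a^{K-1}w_K^\alpha\prod_{l\le K}(w_l+\dots+w_K)^{-1}$. Multiply by the likelihood and the density of $U$, and use $d\lambda=U^{K-1}dU\,dw$. The result is proportional to

$$e^{H(\mu)}\lambda_K^\alpha\prod_{l}\frac{\lambda_l}{\lambda_l+\dots+\lambda_K}\ \prod_l a\frac{d\lambda_l}{\lambda_l}\mathcal G(d\theta_l).$$

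The first product is the probability that the clocks ring in the order $1,\dots,K$. Summing over orders gives (3).

(b) Adjoin the ringing times $t_l$, and let $n_l\ge0$ be the size of the block of atom $l$. Given the times, the $\lambda_l$ are independent gamma variables with rates $1+t_l$ and shapes $n_l+1+\alpha\mathbf 1(l=\text{last})$. Integrate them out and put $u_l=\log(1+t_l)$. The remaining density is proportional to

$$a^K q(n_{\rm last})\exp\Big(-\sum_l n_lu_l-\alpha u_{\rm last}\Big),\qquad q(i)=\frac{\Gamma(i+1+\alpha)}{\Gamma(i+1)} .$$

Let $u^\circ$ be the largest $u_l$ among occupied atoms. The empty atoms before $u^\circ$ form a Poisson process of rate $a$, and summing over them gives the factor $e^{au^\circ}$. Having no atom after $u^\circ$ has weight at least $q(0)$. Having some has weight $q(0)a/(\alpha-a)$. In that case $u_{\rm last}-u^\circ$ is exponential with rate $\alpha-a$, and the atoms in between are again Poisson with rate $a$. So no atom follows $u^\circ$ with probability at least $1-\tilde p$.

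Given the order of the occupied atoms, their spacings are independent exponentials. The $j$th spacing from the end has rate at least $jn_{\min}$. Hence $u^\circ$ has mean at most $(1+\log n)/n_{\min}$ and variance at most $2$. Jensen's inequality for $e^{-au^\circ}$ gives the first claim.

Also, $u_{\rm last}\le2\log n$ and $K\le2n$ with probability tending to one. On this event, some $\lambda_l$ is below $n^{-4}$ with probability at most $2n\cdot n^2\cdot n^{-4}$. Finally, $U\le2n$ with probability tending to one. ∎

### Notation and a reduction

Under (A4) let $R=B$. Otherwise let $R=C_0\sqrt{\log n}$ for a large constant $C_0$. Constants $c,C$ may depend on $d,\delta,B$ and the fixed hyper-parameters. We write $u\lesssim v$ if $u\le CR^{C'}v$, where $C'$ depends only on $d$. Set

$$L=\log n+\log^{d+1}m,\qquad \eta^2=C_1R^{\kappa_1}L/m,$$

where $C_1$ and $\kappa_1=\kappa_1(d)$ are chosen in Lemma 4.

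Only finitely many exponents $C'$ occur. In Theorem 1 we take $\kappa$ so large that $R^{C'}\eta L\to0$ for all of them. In Theorems 2 and 3, $R$ is constant and $\eta\to0$, and $\eta L\to0$ if $k=o(n/\log^3n)$.

Let $\lambda_j^0=nw_j^0$, $\mu_0=\sum_j\lambda_j^0\delta_{x_j}$ and $f_0=f_{\mu_0}$, so that $f_0\le Cm$. Put

$$r_j(y)=\frac{\lambda_j^0\phi(y-x_j)}{f_0(y)},\qquad \langle z\rangle=1+|z|,\qquad \rho(y)=\min_j\langle y-x_j\rangle .$$

Let $\mathcal D$ be the event that $\rho(y_i)\le C\sqrt{\log n}$ for all $i$, and that at least $cm$ observations lie within distance one of each center. Its probability tends to one, because $m/\log n\to\infty$.

Let $\Theta$ be the set of points within distance $R$ of a center. On $\mathcal D$, with posterior probability at least $1-1/n$, no observation is allocated to an atom outside $\Theta$. This is trivial under (A4). Otherwise, note that the prior probability that observation $i$ starts a new cluster, given the partition of the others, is at least $\tilde p\,\mathbb E[(1-\beta_1)\beta_1^{n-1}]\ge cn^{-2}$. Also $\int\phi(y_i-\theta)\,\mathcal G(d\theta)\ge n^{-C}$ by (A3). So the full conditional probability that its atom is outside $\Theta$ is at most $n^Ce^{-R^2/8}\le n^{-2}$.

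We condition the posterior on this event. Then (3) still holds, provided $f_\mu$ counts only atoms in $\Theta$. The other atoms, called *inactive*, only subtract their mass from $H$.

Partition $\Theta$ into *cells*. These are the balls $Q_j=\{|\theta-x_j|<\delta/4\}$ and the nonempty intersections of unit lattice cubes with the rest of $\Theta$. Let $x_Q$ be the center of the ball or cube. There are at most $CR^dk\le n$ cells, and any unit ball contains at most $C$ of the points $x_Q$.

For a signed measure $\nu$ that is nonnegative off the centers, let $\nu_Q$ be its restriction to $Q$. Following the second-order discrepancy of Chen (1995), define

$$\|\nu_Q\|=|\nu_Q(1)|+\Big|\int(\theta-x_j)\,d\nu_Q\Big|+\int|\theta-x_j|^2\,d\nu_Q\quad\text{if }Q=Q_j,$$

and $\|\nu_Q\|=\nu_Q(1)$ for the other cells. Put

$$\Delta_Q=\|(\mu-\mu_0)_Q\|/m,\qquad \chi(u)=\min(u,u^2),\qquad \mathcal U=\{\mu:\max_Q\Delta_Q\le\eta\}.$$

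We use three elementary bounds. First, Taylor's formula gives

$$|f_{\nu_Q}(y)|\le C\|\nu_Q\|e^{-|y-x_Q|^2/3}, \tag{4}$$

and the same holds with $\phi$ replaced by a bounded translate of a fixed derivative.

Second, if $D$ is the distance from $y$ to the nearest center, then $r_j\le Ce^{-(|y-x_j|^2-D^2)/2}$. Hence

$$\sum_jr_j\langle y-x_j\rangle^i\le C\rho^i\qquad(i=1,2). \tag{5}$$

This remains true if each true atom is replaced by a measure of mass comparable to $m$ within distance one of it.

Third, $r_j\le Ce^{-3(|y-x_j|-D)/R}$ and $\rho\le CR+|y-x_Q|$. Therefore

$$\begin{aligned}\rho^4e^{4\rho/R}e^{-|y-x_Q|^2/3}&\lesssim e^{-|y-x_Q|^2/4},\\ r_j\langle y-x_j\rangle\,\rho^4e^{4\rho/R}e^{-|y-x_Q|^2/3}&\lesssim e^{-2|x_j-x_Q|/R}e^{-|y-x_Q|^2/4}.\end{aligned} \tag{6}$$

### Locating all clusters

The first step is an identifiability inequality whose constant does not depend on $k$. Its proof adapts the method of Ingham (1936).

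**Lemma 3.** *(a) If $\nu$ is a finite signed measure on $\Theta$ that is nonnegative off the centers, then $\int f_\nu^2\ge c\sum_Q\|\nu_Q\|^2$.*

*(b) Every finite positive $\mu$ satisfies $\int(\sqrt{f_\mu}-\sqrt{f_0})^2\ge cm\sum_Q\chi(\Delta_Q)$.*

**Proof.** (a) Consider one cell, with $x_Q=0$ and $\|\nu_Q\|=1$. By Taylor's formula, the Fourier transforms $\hat\nu_Q$ form a locally bounded family of entire functions. Their derivatives of order at most two at zero cannot all be small. By Montel's theorem and homogeneity,

$$\int_{|\omega|\le1}|\hat\nu_Q(\omega)|^2d\omega\ge c\|\nu_Q\|^2 .$$

Choose a Schwartz function $\Phi\ge0$ whose Fourier transform is nonnegative, compactly supported and at least one on the unit ball. Let $\Phi_t=t^{-d}\Phi(\cdot/t)$ for $t\le1$. Since $\hat\phi$ has no zeros,

$$C_t\int f_\nu^2\ \ge\ \sum_{Q,Q'}\iint\Phi_t(\theta-\theta')\,d\nu_Q(\theta)\,d\nu_{Q'}(\theta').$$

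Each diagonal term is at least $c\|\nu_Q\|^2$, with $c$ independent of $t$.

For the other terms, split $\nu_Q$ into its inner part, within $\delta/8$ of a true center, and its outer part. The inner part has norm at most $C\|\nu_Q\|$. The outer part is positive with mass at most $C\|\nu_Q\|$. Terms involving two outer parts are nonnegative.

An inner part is at distance at least $\delta/8$ from every other cell. By Taylor's formula and the rapid decay of $\Phi$, the remaining terms are at most

$$Ct\,\langle x_Q-x_{Q'}\rangle^{-d-1}\|\nu_Q\|\|\nu_{Q'}\|$$

in absolute value. Their sum is at most $Ct\sum_Q\|\nu_Q\|^2$. Fixing a small $t$ proves (a).

(b) Let $\nu=\mu-\mu_0$ and $Z=\int\chi(|f_\nu|/m)$. Since $f_0\le Cm$, the left side is at least $cmZ$.

Call a cell large if $\Delta_Q$ exceeds a large constant. For such a cell, $\mu(Q)\ge cm\Delta_Q$, so $f_\nu\ge cm\Delta_Q$ on the unit ball around $x_Q$. Hence $\sum_{\rm large}\Delta_Q\le CZ$.

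Let $\nu'$ be the restriction of $\nu$ to the other cells. By (4) and $\chi(u+v)\le4\chi(u)+4v$, we have $\int\chi(|f_{\nu'}|/m)\le CZ$. The function $f_{\nu'}/m$ is bounded, so $\int f_{\nu'}^2\le Cm^2Z$. Apply (a) to $\nu'$. ∎

For a set $S$ of cells, let $\mu^S$ be the repaired measure that equals $\mu_0$ on $S$ and $\mu$ elsewhere.

**Lemma 4.** *For every fixed $A\ge1$, the constant $C_1$ can be chosen so that the following holds with probability tending to one. For every $\mu\notin\mathcal U$ there is a set $S\supseteq S_0:=\{Q:\Delta_Q>\eta\}$ with*

$$H(\mu^S)-H(\mu)\ge A|S|\log n+\mu(S)/m .$$

**Proof.** *Step 1: interaction across the boundary.* Let $S\supseteq S_0$, and let $\nu_S$ be the restriction of $\mu-\mu_0$ to $S$. Define

$$F_S=Cm\sum_{Q\in S}\Delta_Qe^{-|y-x_Q|^2/3},\qquad V_S=C\sum_{j:\,Q_j\in S}\Delta_{Q_j}r_j\langle y-x_j\rangle .$$

Write $\phi(z-u)=\phi(z)e^{z\cdot u-|u|^2/2}$. From (4) and $e^t\ge1+t$ we get $-V_Sf_0\le f_{\nu_S}\le F_S$. Outside $S$ we have $\Delta_Q\le\eta$. Jensen's inequality, applied within each ball and then across balls, gives

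$$f_0e^{-V_{S^c}}\le f_{\mu^S}\le f_0+F_{S^c},\qquad V_{S^c}\le C\eta\rho. \tag{7}$$

Treating the two signs of $f_{\nu_S}$ separately, we obtain

$$f_0\frac{f_\mu}{f_{\mu^S}}-f_0-f_{\nu_S}=f_{\nu_S}\Big(\frac{f_0}{f_{\mu^S}}-1\Big)\le F_SV_{S^c}e^{V_{S^c}}+V_SF_{S^c}.$$

By (6), the right side is

$$\lesssim m\sum_{Q\in S}z_Qe^{-|y-x_Q|/R},\qquad z_Q=\Delta_Q\sum_{Q'\notin S}\Delta_{Q'}e^{-|x_Q-x_{Q'}|/R}.$$

*Step 2: a countable family of envelopes.* We use moment matching as in Ghosal and van der Vaart (2001). Cauchy's estimate gives $|\partial^\gamma\phi(z)|/\gamma!\le C2^{-|\gamma|}e^{-|z|^2/3}$ for every multi-index $\gamma$. So two positive measures on $Q$ of mass at most $M\ge2$, whose moments about $x_Q$ up to order $C\log M$ agree within a small constant, have mixture densities within $e^{-|y-x_Q|^2/3}$ of each other. This gives a net of at most $\exp(C\log^{d+1}M)$ measures.

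For $Q\in S$, take $M_Q=\lceil\mu(Q)\rceil+2$ and a net element $\tilde\mu_Q$ approximating $\mu_Q$. By Step 1 there are positive integers $N_Q\lesssim1+mz_Q$ such that the function $h$ defined by

$$hf_0=\sum_{Q\notin S}f_{(\mu_0)_Q}+\sum_{Q\in S}\big(f_{\tilde\mu_Q}+N_Qe^{-|y-x_Q|/R}\big)$$

satisfies $h\ge f_\mu/f_{\mu^S}$ and $hf_0=f_0+f_{\nu_S}+X$, where $X\ge0$ and $\int X\lesssim\sum_SN_Q$.

These functions $h$ form a countable family. As in Barron and Cover (1991), give each the length

$$\mathrm{len}(h)=\sum_{Q\in S}\big(3\log n+C\log^{d+1}M_Q+N_Q\big).$$

Then $\sum_he^{-\mathrm{len}(h)}\le Cn^{-2}$. Also $\mathbb E\prod_i\sqrt{h(y_i)}\le\exp\int(\sqrt h-1)f_0$. By Markov's inequality, with probability at least $1-Cn^{-2}$, every $h$ satisfies

$$\sum_i\log h(y_i)\le\int(h-1)f_0-\int(\sqrt h-1)^2f_0+2\,\mathrm{len}(h).$$

Let $E_S=\sum_{Q\in S}\chi(\Delta_Q)$. We have $\int(h-1)f_0=\nu_S(1)+\int X$. By Lemma 3(b),

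$$\int(\sqrt h-1)^2f_0\ge\tfrac12\int\big(\sqrt{f_0+f_{\nu_S}}-\sqrt{f_0}\big)^2-\int X\ge cmE_S-\int X .$$

Both $\log^{d+1}M_Q$ and $\mu(Q)/m$ are at most $CL+C\chi(\Delta_Q)$. Since $m\to\infty$, it follows that

$$H(\mu)-H(\mu^S)+A|S|\log n+\frac{\mu(S)}m\le-cmE_S+CR^{C'}\Big(m\sum_{Q\in S}z_Q+AL|S|\Big). \tag{8}$$

*Step 3: choosing $S$.* Let $S$ consist of the cells whose point $x_Q$ is within a random distance of $\{x_{Q'}:Q'\in S_0\}$. Take this distance exponential with rate $t\le1/(2R)$, and put $\pi_Q=\mathbb P(Q\in S)$. For two cells at distance $D$,

$$\mathbb P(Q\in S,\ Q'\notin S)\le tDe^{tD}\min(\pi_Q,\pi_{Q'}).$$

Moreover, $\Delta_Q\Delta_{Q'}\le\chi(\Delta_Q)+\chi(\Delta_{Q'})$ when $Q'\notin S$. Averaging over the random distance gives

$$\mathbb E\sum_{Q\in S}z_Q\le CtR^{d+1}\,\mathbb EE_S,\qquad \mathbb E|S|\le Ct^{-d}|S_0|\le Ct^{-d}\eta^{-2}\,\mathbb EE_S .$$

Take $t$ to be a small multiple of $R^{-C'-d-1}$, and then take $\kappa_1$ and $C_1$ large. The right side of (8) then has negative mean, so it is negative for some $S$. ∎

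For the MFM, use $U\mid K\sim\mathrm{Gamma}(n+K,1)$. The change of variables in Lemma 1 shows that its posterior is proportional to

$$c_K\,e^{H(\mu)}\frac1{K!}\prod_{l\le K}d\lambda_l\,\mathcal G(d\theta_l),\qquad \frac{c_{K+1}}{c_K}=\frac{\tilde pK(K+1)}{n+K}. \tag{9}$$

**Lemma 5.** *In Theorems 1 and 2 with $\epsilon=0$, we have $\Pi(\mathcal U^c\mid y)\to0$. In Theorem 3, we have $\Pi(\mathcal U^c,K=k\mid y)\to0$.*

**Proof.** Fix $S$, and consider the configurations for which Lemma 4 holds with this $S$. Move each new atom of $\mu^S$ by at most $n^{-2}$ in location and in log-mass. By (5) and (7), this lowers the density by a relative amount of at most $Cn^{-2}\rho e^{C\eta\rho}$. On $\mathcal D$ it therefore lowers $H$ by at most one. The reference measures in (3) and (9) factor over $S$ and its complement. By (A3), they give these perturbed configurations on $S$ mass at least $n^{-C|S|}$.

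For the quasi-Bernoulli prior, Lemma 1(b) lets us restrict all masses to $[n^{-4},2n]$. Then $n^{-C}\le\psi\le n^C$ before and after the repair. All such configurations on $S$ together have $\Lambda$-mass at most $\exp\{a\log(2n^5)\}$. Integrating over $S$ with the rest fixed, the posterior probability of the configurations under consideration is at most $n^{(C-A)|S|}$.

For the MFM, let $K_S$ count the atoms of $\mu$ in $S$, and let $K'$ count the atoms of $\mu^S$. The ratios in (9) are at least $c/n$, and at most $k^2/n$ for $K<k$. Thus, on $\{K=k\}$,

$$c_k\le n^{C|S|}(k^2/n)^{K_S}c_{K'}.$$

Integrating $(k^2/n)^{K_S}e^{-\mu(S)/m}$ over configurations on $S$ gives $e^{k\mathcal G(S)}\le e^{C|S|}$, by (A4). So the same bound holds.

The constants $C$ here do not depend on $A$. Take $A$ large and sum over the nonempty subsets of at most $n$ cells. ∎

### The likelihood of extra components

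For $\xi=(\xi_1,\dots,\xi_k)$ with $\xi_j=(\xi_{j0},\xi_j')\in\mathbb R\times\mathbb R^d$, let $\mathcal T_\xi$ multiply the piece of a measure that belongs to $Q_j$ by $e^{\xi_{j0}}$ and translate it by $\xi_j'$. Other pieces are unchanged, and pieces keep their cell labels when they move.

The active part of any $\mu\in\mathcal U$ is uniquely $\mathcal T_\xi\bar\mu$, where $\|\xi\|_\infty\le C\eta$ and $\bar\mu$ is *centered*: its $j$th piece has mass $\lambda_j^0$ and barycenter $x_j$. The discrepancies $\bar\Delta_Q$ of the pieces of $\bar\mu$ are at most $C\eta$.

**Lemma 6.** *For every such $\bar\mu$ there is a vector $\zeta$, not depending on the data, with*

$$|\zeta_j|\lesssim\sum_Q\bar\Delta_Qe^{-c|x_j-x_Q|/R} \tag{10}$$

*and the following property. Let $\eta'\lesssim\eta$, and define*

$$W(\xi)=H(\mathcal T_{\xi+\zeta}\bar\mu)-H(\mathcal T_\xi\mu_0),\qquad F=\sup_{\|\xi\|_\infty\le\eta'}|W(\xi)-W(0)| .$$

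*Let $\mathbb E^*$ refer to $n$ independent observations with density proportional to $f^*=f_{\mathcal T_\zeta\bar\mu}$. Then*

$$\log\mathbb E^*e^F\lesssim\sum_Q\Big(L\bar\Delta_Q+\sqrt{L\bar\Delta_Q}\Big).$$

**Proof.** *Step 1: the direction.* Write $f_\xi=f_{\mathcal T_\xi\mu_0}$. The score for $\xi_j$ at zero is $s_j=r_j\cdot(1,y-x_j)$. Let $I$ have blocks $I_{jl}=m^{-1}\int s_js_l^{\mathsf T}f_0$.

Apply Lemma 3(a) to $(\mathcal T_{t\xi}\mu_0-\mu_0)/t$ and let $t\downarrow0$. Since $f_0\le Cm$, the eigenvalues of $I$ are at least $c$. Also $r_jr_lf_0\le Cm\sqrt{\phi(y-x_j)\phi(y-x_l)}$, so $|I_{jl}|\le Ce^{-c|x_j-x_l|^2}$.

For fixed $l$, conjugating $I$ by the diagonal weights $e^{t|x_j-x_l|}$ changes it by $O(t)$ in operator norm. Taking $t$ small gives $|(I^{-1})_{jl}|\le Ce^{-c|x_j-x_l|}$, as in Combes and Thomas (1973). Set

$$\zeta=-I^{-1}v,\qquad v_j=m^{-1}\int(f_{\bar\mu}-f_0)s_j .$$

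Then (4) and (6) give (10).

Put $\sigma=\mathcal T_\zeta\bar\mu-\mu_0$ and

$$\Sigma=m\sum_Q\bar\Delta_Q,\qquad \mathcal E(y)=m\sum_{Q,Q'}\bar\Delta_{Q'}e^{-c|x_Q-x_{Q'}|/R}e^{-|y-x_Q|^2/3}.$$

By (6), $\int\rho^4e^{4\rho/R}\mathcal E\lesssim\Sigma$. Taylor's formula gives $|f_\sigma-(f_{\bar\mu}-f_0)-f_0\sum_j\zeta_j\cdot s_j|\lesssim\eta\mathcal E$. By the choice of $\zeta$ and (5),

$$\sum_j\Big|\int f_\sigma s_j\Big|\lesssim\eta\Sigma. \tag{11}$$

Also $\int f^*=n+\sigma(1)$, with $|\sigma(1)|\lesssim\Sigma\lesssim n\eta$.

*Step 2: expansion in $\xi$.* Let $u_\xi=f_{\mathcal T_\xi\sigma}/f_\xi$ and $\ell_\xi=\log\{(1+u_\xi)/(1+u_0)\}$. Then

$$W(\xi)-W(0)=\sum_i\ell_\xi(y_i)-\{\mathcal T_\xi\sigma(1)-\sigma(1)\}.$$

Differentiate along $t\xi$ for $0\le t\le1$. By (5), the $i$th derivatives of $f_{t\xi}$ and $f_{\mathcal T_{t\xi+\zeta}\bar\mu}$, for $i\le2$, are bounded by $C(\eta'\rho)^i$ times the functions themselves. Hence $|\partial_t\ell_{t\xi}|\le C\eta'\rho\le\rho/R$. By (4), $|\partial_t^if_{\mathcal T_{t\xi}\sigma}|\lesssim\eta^i\mathcal E$, and so $f_0|\partial_t^iu_{t\xi}|\lesssim(\eta\rho)^ie^{\rho/R}\mathcal E$.

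Now use $f^*=f_0(1+u_0)$, $\partial_t\ell=\partial_tu/(1+u)$ and $\partial_t^2\ell=(\partial_t^2u-\partial_t\ell\,\partial_tu)/(1+u)$. With $\dot\ell_j$ the gradient in $\xi_j$ at zero, we obtain

$$\begin{gathered}|\ell_\xi|\le C\eta'\rho,\qquad f^*|\ell_\xi|\lesssim\eta\rho e^{2\rho/R}\mathcal E,\\ f^*\Big|\ell_\xi-\sum_j\xi_j\cdot\dot\ell_j\Big|\lesssim\eta^2\rho^2e^{2\rho/R}\mathcal E.\end{gathered} \tag{12}$$

The second-order remainder in $\mathcal T_\xi\sigma(1)$ is $\lesssim\eta^2\Sigma$. Thus all second-order terms contribute $\lesssim\eta^2\Sigma$ to $\mathbb E^*F$.

For the first-order terms, with derivatives taken at $\xi=0$,

$$f^*\dot\ell_j=\nabla_jf_{\mathcal T_\xi\sigma}-f_\sigma s_j,\qquad |\dot\ell_j|\le C\rho .$$

The coefficient of $\xi_j$ in $W$ is $Z_j=\sum_i\dot\ell_j(y_i)-\nabla_j\mathcal T_\xi\sigma(1)$. Its mean is

$$\mathbb E^*Z_j=-\int f_\sigma s_j-\frac{\sigma(1)}{n+\sigma(1)}\int f^*\dot\ell_j .$$

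So (11) gives $\sum_j|\mathbb E^*Z_j|\lesssim\eta\Sigma$. By (6), the variance of $Z_j$ is at most

$$C\int\rho f^*|\dot\ell_j|\lesssim m\sum_Q\bar\Delta_Qe^{-c|x_j-x_Q|/R}.$$

Take square roots, use their subadditivity, and sum over $j$. This yields

$$\mathbb E^*F\lesssim\eta^2\Sigma+\eta\sum_Q\sqrt{m\bar\Delta_Q}.$$

*Step 3: the exponential moment.* We use the martingale argument of Yurinskii (1974). Let $G=\sup_\xi|\ell_\xi|$. Deleting the $i$th summand changes $F$ by at most $G(y_i)$. Therefore the $i$th Doob martingale difference of $F$ is bounded by $G(y_i)+\mathbb E^*G$. Here $\mathbb E^*G\le C\eta'R\le1$. From $e^x\le1+x+x^2e^{|x|}$,

$$\log\mathbb E^*e^F\le\mathbb E^*F+Cn\,\mathbb E^*[G^2e^G].$$

By (12), the last term is $\lesssim\eta^2\Sigma$. Since $m\eta^2\lesssim L$, the lemma follows. ∎

Let $\mathcal L$ be the likelihood ratio of the law in Lemma 6 to the true law of the sample. Then $e^{W(0)}=\mathcal L\,(1+\sigma(1)/n)^ne^{-\sigma(1)}$, so

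$$\mathcal Le^{-\sigma(1)^2/n}\le e^{W(0)}\le\mathcal L,\qquad \mathbb E\sup_\xi e^{W(\xi)}\le\mathbb E^*e^F. \tag{13}$$

From now on, fix $\eta'\lesssim\eta$ larger than $C\eta+\|\zeta\|_\infty$ for all $\bar\mu$.

**Proof of Theorem 1 and of the consistency statements in Theorem 2.** By Lemma 5 we may work on $\mathcal U$, where every ball $Q_j$ contains an atom. Call the heaviest atom in each ball *principal*. Call the other $J=K-k$ atoms, including inactive ones, *extra*. We show that $\Pi(\mathcal U,J\ge1\mid y)\to0$. As in Rousseau and Mengersen (2011), this comes down to the prior volume of redundant components. First let $\tilde p$ be fixed.

*Step 1: coordinates.* Parametrize $\mu$ by $\xi$, the extra atoms $(\lambda_l,\theta_l)$ of $\bar\mu$, and the inactive atoms. When $J=0$, the reference measure is $\Lambda_0(d\xi)=\prod_ja\,g(x_j+\xi_j')\,d\xi_j$.

Suppose a ball contains $J'\ge1$ extra atoms with relative weights $\omega_l$, and let $\omega_0=1-\sum_l\omega_l\ge1/(J'+1)$. Replacing the log-mass and location of the principal atom by the total log-mass and barycenter has Jacobian $\omega_0^{-d-1}$. For any fixed $\iota>0$,

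$$\omega_0^{-d-1}\le\prod_l(1+\iota)e^{C_\iota\omega_l}.$$

This is clear if $\omega_0\ge1/2$. Otherwise use $(J'+1)^{d+1}\le C_\iota(1+\iota)^{J'}$ and $\sum_l\omega_l\ge1/2$.

The principal atom is within $\sum_l\omega_l$ of the barycenter, and centering moves each extra atom by at most $C\eta$. Hence, by (A3),

$$\Lambda(d\mu)\le\Lambda_0(d\xi)\,\frac1{J!}\prod_{l\le J}(1+2\iota)e^{C\lambda_l/m}\,a\frac{d\lambda_l}{\lambda_l}\mathcal G(d\theta_l). \tag{14}$$

The extra atoms are of three kinds:

- An atom belonging to $Q_j$ has $|\theta_l-x_j|\le\delta/4+C\eta$, $\lambda_l\le Cm$ and $\lambda_l|\theta_l-x_j|^2\le Cm\eta$.
- An atom in another cell has $\lambda_l\le m\eta$.
- An inactive atom carries the likelihood factor $e^{-\lambda_l}$.

By (A3), the $\mathcal G$-masses of the three ranges of locations sum to $1+O(\eta)$. Also, the $t$-neighborhood of the set of centers has mass at most $Ct^d$ for $t\le\delta/2$.

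*Step 2: the clocks.* Let $\tau_0=C_2(\log n)/m$ with $C_2$ large. The contribution to $\psi$ from a last ringing time in $d\tau$ is

$$\sum_{\text{atoms}}\frac{\lambda^{1+\alpha}}{e^{\lambda\tau}-1}\ \prod_{\text{atoms}}(1-e^{-\lambda\tau})\,d\tau .$$

Each summand is at most $C\tau^{-1-\alpha}e^{-\lambda\tau/2}$. All but at most $2J$ atoms are alone in their balls and have mass at least $cm$. So for $\tau\ge\tau_0$ and $J\ge1$, the sum is at most $CJ\tau^{-1-\alpha}$. For $\tau\le\tau_0$, bound $\lambda_{\rm last}$ by the largest mass. With $P(\tau)=\prod_{l\le J}\min(1,2\lambda_l\tau)$, we get

$$\psi(\mu)\le Cm^\alpha P(\tau_0)\prod_{l\le J}e^{\alpha\lambda_l/m}+CJ\int_{\tau_0}^\infty\tau^{-1-\alpha}P(\tau)\,d\tau. \tag{15}$$

This bound does not involve $\xi$. On the other hand, $\psi(\mathcal T_\xi\mu_0)\ge cm^\alpha$ for $\|\xi\|_\infty\le\eta'$.

*Step 3: integration.* For fixed $\bar\mu$, substitute $\xi+\zeta$ for $\xi$. By (A3),

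$$\int_{\|\xi\|_\infty\le C\eta}e^{H(\mathcal T_\xi\bar\mu)}d\Lambda_0\le e^{B\sum_j|\zeta_j|}\Big(\sup_\xi e^{W(\xi)}\Big)\int_{\|\xi\|_\infty\le\eta'}e^{H(\mathcal T_\xi\mu_0)}d\Lambda_0. \tag{16}$$

The last integral, multiplied by $cm^\alpha$, is a lower bound for the normalizing constant of (3). At most $J$ of the $\bar\Delta_Q$ are nonzero, and $R^{C'}\eta L\to0$. So by Lemma 6 and (13), the factor in front of that integral has expectation at most $e^{o(1)J}$, uniformly in $\bar\mu$.

Choose $\bar a\in(a,\alpha)$, and then $\iota$ small. Collect the factors attached to each extra atom, other than those in $P$, and integrate out its location. The resulting measure $\mathsf n(d\lambda)$ is at most $\bar a\,d\lambda/\lambda$ for $\lambda\le m\eta$. It is at most $C(m\eta/\lambda)^{1/2}d\lambda/\lambda$ for $\lambda>m\eta$. Therefore

$$M(\tau):=\int\min(1,2\lambda\tau)\,\mathsf n(d\lambda)\le\min\big\{C\sqrt{m\eta\tau},\ C+\bar a\log_+(m\eta\tau)\big\}.$$

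Combining (14)–(16) and summing over $J\ge1$ gives

$$\mathbb E\,\Pi(\mathcal U,J\ge1\mid y)\le C\big(e^{M(\tau_0)}-1\big)+C\int_1^\infty t^{-1-\alpha}M(\tau_0t)\,e^{M(\tau_0t)}\,dt. \tag{17}$$

Since $m\eta\tau_0=C_2\eta\log n\to0$, we have $M(\tau_0t)\to0$ for every $t$. The integrand is bounded by $Ct^{-1-\alpha+\bar a}(1+\log t)$, which is integrable. So (17) tends to zero.

In Theorem 2(b), $\eta L=o(\log n)$. The factor from (16) is then $n^{o(1)}$ per extra atom, while $a=\alpha/n$. Thus (17) holds with $M(\tau)\le n^{-1/2}\{1+\log_+(m\eta\tau)\}$, and it again tends to zero.

*Step 4: conclusion.* The posterior concentrates on $\mathcal U\cap\{K=k\}$, where $\|\xi\|_\infty\le C\eta$. This gives the bound on the parameters in Theorem 1, for $\kappa$ large.

On $\mathcal U$ we have $f_\mu\le Cm$. So an observation within distance one of $x_j$ is allocated to $Q_j$ with probability at least $c$. The allocations are independent given $\mu$. On $\mathcal D$, Chernoff's bound therefore gives

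$$\Pi(\text{every }Q_j\text{ receives at least }cm\text{ observations}\mid\mu,y)\ge1-ke^{-cm}. \tag{18}$$

Hence $T=k$ with posterior probability tending to one. ∎

### The converse results

Assume (A4), so that $R$ is constant. By (A3), the complement of the balls $Q_j$ has $\mathcal G$-mass at least $c$. Given $s>0$, draw $\theta$ from $\mathcal G$ conditioned on this complement, and draw $\lambda$ uniformly from $[ms/2,ms]$. Write $\operatorname{av}$ for the average over $(\lambda,\theta)$, and apply Lemma 6 to $\bar\mu=\mu_0+\lambda\delta_\theta$.

**Lemma 7.** *There is $c_0>0$ such that, if $k\to\infty$, $ms^2\le c_0\log k$ and $Ls\le1$, then $Y=\operatorname{av}\inf_{\|\xi\|_\infty\le\eta'}e^{W(\xi)}$ satisfies $1/Y=O_P(1)$.*

**Proof.** By (4) and (10), $|\sigma(1)|\le Cms$ and

$$|f_\sigma(y)|\le Cms\sum_Qe^{-c|x_Q-\theta|}e^{-|y-x_Q|^2/3}.$$

Also $f_0(y)\ge cm\,e^{-(|y-x_Q|+C)^2/2}$ for every cell $Q$. Use the geometric mean of this bound over two cells. For two choices $(\lambda,\theta)$ and $(\lambda',\theta')$, it gives $\int|f_\sigma f_{\sigma'}|/f_0\le Cms^2e^{-c|\theta-\theta'|}$. Therefore, for $c_0$ small,

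$$\begin{aligned}\mathbb E\,\mathcal L\mathcal L'&=\Big(1+\frac{n\int f_\sigma f_{\sigma'}/f_0-\sigma(1)\sigma'(1)}{(n+\sigma(1))(n+\sigma'(1))}\Big)^n\\&\le\exp\{Cms^2(e^{-c|\theta-\theta'|}+1/k)\}\le(1+o(1))\big(1+\sqrt k\,e^{-c|\theta-\theta'|}\big).\end{aligned}$$

By (A4), the average of $e^{-c|\theta-\theta'|}$ is at most $C/k$. Thus $\operatorname{av}\mathcal L\to1$ in probability.

Since $Ls\le1$, Lemma 6 gives $\mathbb E\operatorname{av}[\mathcal L\mathbf 1(F>t)]\le Ce^{-t}$. Since $\sigma(1)^2/n\to0$, (13) gives

$$Y\ge\tfrac12e^{-t}\operatorname{av}[\mathcal L\mathbf 1(F\le t)].$$

So $Y\ge e^{-t}/4$ with probability at least $1-Ce^{-t}-o(1)$. ∎

Let $\mathcal V$ be the set of configurations $\mathcal T_{\xi+\zeta}(\mu_0+\lambda\delta_\theta)$ with $\|\xi\|_\infty\le\eta'$ and $(\lambda,\theta)$ as above. We have $\sum_j|\zeta_j|\le Cs$. So in both (3) and (9), the shift by $\zeta$ changes the reference density of $\xi$ by a bounded factor.

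**Proof of necessity in Theorem 2(a).** Suppose $m\le C_3\log^3n$ along a subsequence. Then $\log k\sim\log n$ and $L\le2\log n$. Lemma 7 applies with $s=c_1/\log n$, where $c_1$ is small. Constants below may depend on $C_3$.

On $\mathcal V$, some principal clock rings after time $c(\log k)/m$ with probability tending to one. The extra clock rings before that time with probability bounded below. Hence $\psi\ge cm^\alpha$ on $\mathcal V$, while $\psi\le Cm^\alpha$ on $\mathcal U\cap\{K=k\}$. By (3),

$$\Pi(\mathcal V\mid y)\ge cY\,\Pi(\mathcal U,K=k\mid y).$$

On $\mathcal D$, given $\mu\in\mathcal V$, the bound (18) still holds, and the extra atom is empty with probability at most $e^{-cms}\to0$. So $\Pi(\mathcal V\mid y)\le\Pi(T\ne k\mid y)+o_P(1)$.

Next, Lemma 5 and (18) imply $\Pi(T=k,\,n_{\min}<cm\mid y)\to0$. Lemma 1(b) and Lemma 5 then give

$$\Pi(T=k\mid y)\le C\,\Pi(\mathcal U,K=k\mid y)+o_P(1).$$

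Together these bounds show that $\Pi(T=k\mid y)\le O_P(1)\,\Pi(T\ne k\mid y)+o_P(1)$. This rules out consistency. ∎

**Proof of Theorem 3.** Apply Lemma 7 with $s=\min(m^{-1/2},1/L)$. By (9),

$$\Pi(\mathcal V\mid y)\ge c\,\frac{k^2}n\,ms\,Y\,\Pi(\mathcal U,K=k\mid y)=cksY\,\Pi(\mathcal U,K=k\mid y).$$

Here $ks=\min\{(k^3/n)^{1/2},k/L\}\to\infty$. So $\Pi(\mathcal U,K=k\mid y)\to0$, and Lemma 5 gives the first claim.

Given a partition into $k$ blocks, (9) shows that the probability of $K=k+i$ is proportional to $c_{k+i}/i!$. Consecutive terms have ratio

$$\frac{\tilde p(k+i)(k+i+1)}{(n+k+i)(i+1)}.$$

For $i\ge Ck$ this is at most a constant below one. For $i\le Ck$ it is $O(1/(i+1))$ when $k^2=O(n)$. Hence $K=k$ has conditional probability at least $c$, and $\Pi(T=k\mid y)\le C\,\Pi(K=k\mid y)\to0$. ∎

**Proof of Lemma 2.** The likelihood ratio of $P_j$ to $P_0$ for the sample is $\mathcal L_j=\prod_i\frac k{k-1}\{1-r_j(y_i)\}$. Under $P_0$, we have $\mathbb Er_j=1/k$ and $\mathbb Er_jr_l\le\mathbb E\sqrt{r_jr_l}=e^{-(j-l)^2/8}/k$. Thus

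$$\mathbb E\,\mathcal L_j\mathcal L_l\le\exp\big(4me^{-(j-l)^2/8}\big)\le1+e^{4m}e^{-(j-l)^2/8}.$$

The variance of $k^{-1}\sum_j\mathcal L_j$ is therefore at most $Cn^{2/3}/k\to0$. So $P_0^n$ and the average of the $P_j^n$ merge in total variation, although they correspond to $k$ and $k-1$ components. ∎
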